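\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{john}{John's theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\inter}{int}
\newcommand{\MaxIE}{\mathrm{MaxIE}}
\newcommand{\MinCE}{\mathrm{MinCE}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}

\title{A Short Proof of Linear Convergence of the Polarity Process\\
for the Maximum-Volume Inscribed Ellipsoid Problem}
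\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the polarity process of Khachiyan and Todd converges
linearly to the maximum-volume inscribed ellipsoid of a polytope. K.~Sun proved
this theorem by a differential analysis of a log-volume potential, with a
contraction factor obtained by compactness. We replace that analysis by a single
inequality. It follows from John's conditions at the current iterate by taking
one weighted sum and applying the arithmetic--geometric mean inequality. The
proof applies to every convex body, and its contraction factor is an explicit
function of the dimension and the initial potential gap. The same inequality
gives an explicit tolerance for solving the covering subproblems approximately.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $P\subset\R^n$ be a convex body, that is, a compact convex set with nonempty
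interior. The main example is a full-dimensional polytope given by linear
inequalities. Among the ellipsoids contained in $P$, exactly one has the largest
volume; it is the \emph{maximum-volume inscribed ellipsoid} $\MaxIE(P)$. Given
$\gamma\in(0,1)$, the computational goal is a \emph{$\gamma$-maximal} ellipsoid,
meaning an ellipsoid $\E\subseteq P$ with
\[
  \Vol(\E)\ge\gamma\Vol(\MaxIE(P)).
\]

Khachiyan and Todd \cite{KT} suggested approaching this problem through its
counterpart, the \emph{minimum-volume covering ellipsoid} (MinCE). Polarity
about an interior point of $P$ turns ellipsoids that cover the polar body into
ellipsoids inscribed in $P$. Their iteration, shown in Algorithm~\ref{alg:pp},
does this with the smallest covering ellipsoid and then moves to the center of
the result. They left its convergence as a question.

\begin{algorithm}[h]
\caption{The polarity process}\label{alg:pp}
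\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\inter(P)$
\For{$k=0,1,2,\ldots$}
\State $L_k\gets\MinCE((P-x_k)^\circ)$
\State $\E_{k+1}\gets x_k+L_k^\circ$
\State $x_{k+1}\gets$ the center of $\E_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

K.~Sun \cite[Theorem~1]{Sun} proved that, along every trajectory, the potential
\[
  v(x):=\log\Vol\bigl(\MinCE((P-x)^\circ)\bigr)
\]
decreases to its minimum at a linear rate. He deduced that $\E_k$ converges to
$\MaxIE(P)$ and bounded the number of steps needed for $\gamma$-maximality. We
reprove all three statements with a much shorter argument.

\subsection{Related work}
For polytopes, $\gamma$-maximal ellipsoids can be computed directly by
interior-point methods \cite{Anstreicher,KT,ZG}. Our concern is only the analysis
of Algorithm~\ref{alg:pp}. According to \cite{Sun}, the first argument for its
convergence is in an unpublished draft of X.~Andy Sun, which also contains the
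basic polarity identities and the monotonicity of the volumes, but no
volume-ratio rate. We know that draft only through this description.

The closest work is \cite{Sun}, which contains the only earlier proof of a linear
rate in the potential known to us. That proof goes through eleven lemmas and four
propositions. It shows that $v$ is convex, computes its gradient, and obtains
quadratic growth at the minimizer from a Hessian calculation. A perturbed
covering ellipsoid and the continuity of the MinCE then give a local
Polyak--\L{}ojasiewicz inequality, and compactness of the sublevel sets makes the
contraction global. We need none of these steps. We retain from \cite{Sun} the
potential, the notation, and the elementary facts collected in
Lemmas~\ref{lem:polar} and~\ref{lem:descent}, which we prove in full. The
description of the minimizer in Lemma~\ref{lem:descent} is also a known duality
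between the two extremal ellipsoids; see \cite{MSW}.

Our main inequality extends Ball's proof that John's conditions are sufficient
for maximality \cite[Proposition~1]{Ball}, which bounds a trace and then a
determinant. That proof is essentially the centered case of
Proposition~\ref{prop:gap}. For the uncentered case we tilt John's weights
linearly and apply a Lorentz transformation to the contact directions. Both
devices appear in Zhou's work on central cuts of the John ellipsoid
\cite[Sections~2.3 and~3.2]{Zhou}. There they have different parameters, and
estimating the resulting determinant is the main task. In our problem they can
share one parameter, and the resulting matrix is diagonal. No result of
\cite{Sun} or \cite{Zhou} is assumed below.

\subsection{Our contributions}
\begin{itemize}
\item \textbf{A short convergence proof.} Let $\tau(x)$ be the squared distance
from the origin to the center of $\MinCE((P-x)^\circ)$, in the norm of that
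ellipsoid, and put
\begin{equation}\label{eq:psi}
  \psi(t):=\frac{n+1}{2}\log\frac1{1-t},\qquad 0\le t<1.
\end{equation}
It is known that a step from $x$ lowers $v$ by at least $\psi(\tau(x))$. We show
that the whole remaining gap is at most $\psi(n^2\tau(x))$ whenever
$n^2\tau(x)<1$. Linear convergence follows by comparing these two quantities.

\item \textbf{Explicit constants.} The contraction factor, which is existential
in \cite{Sun}, becomes a formula in $n$ and the initial gap. If $P$ lies between
two balls about $x_0$ with radius ratio $R$, then $\E_{k+1}$ is $\gamma$-maximal
once $k\ge n^2\log\bigl(nR^2/\log(1/\gamma)\bigr)$, whatever the number of facets.

\item \textbf{Inexact subproblems.} The same inequality gives an explicit oracle
tolerance. As $\gamma\uparrow1$ it is linear in $\log(1/\gamma)$, whereas the
tolerance in \cite[Theorem~2]{Sun} is quadratic.
\end{itemize}

\subsection{Notation and organization}
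The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\Ball$, and $e_1$ is
the first coordinate vector. The notations $X\succ0$ and $X\succeq0$ refer to
symmetric positive definite and positive semidefinite matrices. We put
$\log^+t:=\log\max\{1,t\}$. The polar of a set $C$ is
$C^\circ:=\{a: a^\top y\le1\text{ for all }y\in C\}$. On convex bodies with the
origin in their interior, polarity is an inclusion-reversing involution.

Section~\ref{sec:prelim} recalls classical facts, and Section~\ref{sec:conv}
proves the convergence theorem. Section~\ref{sec:inexact}, which that proof does
not use, treats inexact subproblems. Section~\ref{sec:concl} has closing remarks.

\section{Preliminaries}\label{sec:prelim}
\subsection{Ellipsoids and their polars}
For $c\in\R^n$ and $Q\succ0$, write
\[
  \E(c,Q):=\{y:(y-c)^\top Q(y-c)\le1\}=c+Q^{-1/2}\Ball .
\]
Every ellipsoid has exactly one such representation. Volume is scaled so that
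$\Vol(\Ball)=1$; thus $\Vol(c+B\Ball)=\det B$ for $B\succ0$. For $n\times n$
matrices $X,Y\succ0$, the arithmetic--geometric mean inequality for the
eigenvalues of $Y^{1/2}XY^{1/2}$ gives
\begin{equation}\label{eq:amgm}
  \tr(XY)\le n\quad\Longrightarrow\quad \det X\,\det Y\le1 .
\end{equation}
The next formula is standard.

\begin{lemma}\label{lem:polar}
Let $\E=\E(c,Q)$ and suppose that $\tau:=c^\top Qc<1$, that is, $0\in\inter(\E)$.
Then
\[
  \E^\circ=\E\Bigl(-\frac{Qc}{1-\tau},\,(1-\tau)(Q^{-1}-cc^\top)\Bigr),
  \qquad
  \log\Vol(\E)+\log\Vol(\E^\circ)=\psi(\tau).
\]
\end{lemma}
\begin{proof}
A point $y$ is in $\E^\circ$ exactly when $s:=\|Q^{-1/2}y\|\le1-c^\top y$. Since
$|c^\top y|\le s$, we have $s+1-c^\top y>0$, so squaring gives the equivalent
condition
\[
  y^\top Hy+2c^\top y\le1,\qquad H:=Q^{-1}-cc^\top .
\]
The eigenvalues of $Q^{1/2}HQ^{1/2}$ are $1-\tau,1,\ldots,1$. Hence $H\succ0$ and
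$\det((1-\tau)H)=(1-\tau)^{n+1}/\det Q$. The point $z:=-Qc/(1-\tau)$ satisfies
$Hz=-c$ and $z^\top Hz=\tau/(1-\tau)$, so the condition reads
$(y-z)^\top H(y-z)\le1/(1-\tau)$. Both claims follow.
\end{proof}

\subsection{Optimality conditions for the MinCE problem}
The only theorem we quote is the following; see \cite{John} for the contact
conditions and \cite{DLL} for uniqueness.

\begin{john}
For every convex body $C\subset\R^n$, the ellipsoids $\MaxIE(C)$ and $\MinCE(C)$
exist and are unique. If $\MinCE(C)=c+\Ball$, then there are finitely many unit
vectors $u_i$ with $c+u_i\in C$, and weights $\lambda_i>0$, such that
\begin{equation}\label{eq:john}
  \sum_i\lambda_i=n,\qquad
  \sum_i\lambda_iu_i=0,\qquad
  \sum_i\lambda_iu_iu_i^\top=I_n .
\end{equation}
\end{john}

For a polytope, \eqref{eq:john} is a rescaling of the dual optimality conditions
that are also taken as known in \cite[Section~2.2]{Sun}.

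\section{Convergence of the polarity process}\label{sec:conv}
For $x\in\inter(P)$, define
\begin{gather*}
  \E(c(x),Q(x)):=\MinCE((P-x)^\circ),\qquad
  \tau(x):=c(x)^\top Q(x)c(x),\\
  \E^+(x):=x+\E(c(x),Q(x))^\circ .
\end{gather*}
The origin is interior to $(P-x)^\circ$, so $\tau(x)<1$. By Lemma~\ref{lem:polar}
and reversal of inclusions, $\E^+(x)$ is an ellipsoid contained in $P$. We denote
its center, an interior point of $P$, by $\K(x)$. In Algorithm~\ref{alg:pp} we
thus have $\E_{k+1}=\E^+(x_k)=\E(x_{k+1},E_{k+1})$, where
\[
  x_{k+1}=\K(x_k),\qquad
  E_{k+1}:=(1-\tau(x_k))\bigl(Q(x_k)^{-1}-c(x_k)c(x_k)^\top\bigr).
\]
Let $\E^*:=\MaxIE(P)$ have center $x^*$. We measure the quality of a point
$x\in\inter(P)$ and of an ellipsoid $\E\subseteq P$ by
\[
  \delta_v(x):=v(x)-v(x^*),\qquad
  g(\E):=\log\frac{\Vol(\E^*)}{\Vol(\E)}\ge0 .
\]
Thus $\E$ is $\gamma$-maximal exactly when $g(\E)\le\log(1/\gamma)$.

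\subsection{Descent of the potential}
\begin{lemma}\label{lem:descent}
We have $\E^*=\E(x^*,Q(x^*)^{-1})$ and $v(x^*)=-\log\Vol(\E^*)$. Moreover, for
every $x\in\inter(P)$,
\begin{equation}\label{eq:descent}
  0\le\delta_v(\K(x))\le g(\E^+(x))=\delta_v(x)-\psi(\tau(x)).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:polar},
\begin{equation}\label{eq:a}
  \log\Vol(\E^+(x))=\psi(\tau(x))-v(x).
\end{equation}
If an ellipsoid $\E\subseteq P$ has center $z$, then the ellipsoid $(\E-z)^\circ$
covers $(P-z)^\circ$ and has volume $1/\Vol(\E)$. Therefore
\begin{equation}\label{eq:b}
  v(z)\le-\log\Vol(\E).
\end{equation}
Taking $x=x^*$ and $\E=\E^*$ gives
$\log\Vol(\E^+(x^*))\ge\psi(\tau(x^*))+\log\Vol(\E^*)$. As $\E^*$ is the unique
largest inscribed ellipsoid, $\tau(x^*)=0$ and $\E^+(x^*)=\E^*$. So $c(x^*)=0$,
and the first two claims follow from Lemma~\ref{lem:polar} and \eqref{eq:a}.

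Now \eqref{eq:a} becomes the equality in \eqref{eq:descent}, which shows that
$\delta_v\ge0$ on $\inter(P)$. The remaining inequality is \eqref{eq:b} for
$\E=\E^+(x)$.
\end{proof}

\subsection{An upper bound on the potential gap}
Each contact point of the polar MinCE gives a linear inequality that $\E^*$ must
satisfy. We add these inequalities with weights that cancel the unknown center of
$\E^*$. The points of $\E^*$ at which we evaluate them are chosen so that the sum
involves only the moments in \eqref{eq:john}.

\begin{proposition}\label{prop:gap}
If $x\in\inter(P)$ and $n^2\tau(x)<1$, then $\delta_v(x)\le\psi(n^2\tau(x))$.
\end{proposition}
\begin{proof}
For an invertible matrix $A$, replacing $(P,x)$ by $(A(P-x),0)$ replaces the
polar MinCE $\E(c,Q)$ by $A^{-\top}\E(c,Q)=\E(A^{-\top}c,AQA^\top)$. This changes
neither $\tau(x)$ nor $\delta_v(x)=\log\bigl(\Vol(\E(c,Q))\Vol(\E^*)\bigr)$.
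Taking $A=UQ^{-1/2}$ with a suitable orthogonal $U$, we may assume that
\begin{equation}\label{eq:normal}
  x=0,\qquad \MinCE(P^\circ)=c+\Ball,\qquad c=\sqrt{\tau(x)}\,e_1 .
\end{equation}
Write $\E^*=x^*+B\Ball$ with $B\succ0$, so that $\delta_v(x)=\log\det B$. Put
$r:=n\sqrt{\tau(x)}<1$, so that $nc=re_1$.

Take $u_i$ and $\lambda_i$ from John's theorem for $P^\circ$, and set
\[
  D:=\Diag\bigl(1,\sqrt{1-r^2},\ldots,\sqrt{1-r^2}\bigr),\qquad
  p_i:=Du_i-re_1,\qquad
  w_i:=1-re_1^\top u_i>0 .
\]
With $t=e_1^\top u_i$ we have
\[
  \|p_i\|^2=(t-r)^2+(1-r^2)(1-t^2)=(1-rt)^2=w_i^2 .
\]
Hence $x^*+Bp_i/w_i\in\E^*\subseteq P$. Since $c+u_i\in P^\circ$, it follows that
\begin{equation}\label{eq:test}
  (c+u_i)^\top(w_ix^*+Bp_i)\le w_i .
\end{equation}
Both $w_i$ and $p_i$ are affine in $u_i$, so \eqref{eq:john} gives
\begin{gather*}
  \sum_i\lambda_iw_i=n,\qquad
  \sum_i\lambda_iw_i(c+u_i)=nc-re_1=0,\\
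  M:=\sum_i\lambda_ip_i(c+u_i)^\top=D-nr\,e_1c^\top
   =\Diag\bigl(1-r^2,\sqrt{1-r^2},\ldots,\sqrt{1-r^2}\bigr).
\end{gather*}
Summing \eqref{eq:test} with the weights $\lambda_i$ therefore yields
$\tr(BM)\le n$. By \eqref{eq:amgm},
\[
  \delta_v(x)=\log\det B\le-\log\det M=\psi(r^2).\qedhere
\]
\end{proof}

Solving for $\tau(x)$ and using $e^s\ge1+s$, we obtain
\begin{equation}\label{eq:key}
  n^2\tau(x)\;\ge\;1-\exp\Bigl(-\frac{2\delta_v(x)}{n+1}\Bigr)
  \;\ge\;\frac{2\delta_v(x)}{n+1+2\delta_v(x)} .
\end{equation}
This holds for \emph{every} $x\in\inter(P)$, because the first inequality is
trivial when $n^2\tau(x)\ge1$.

\subsection{Convergence and iteration complexity}
The following is \cite[Theorem~1]{Sun}, for all convex bodies and with an
explicit $q$.

\begin{theorem}\label{thm:main}
Let $x_0\in\inter(P)$ and
\[
  q:=1-\frac{1}{(n+1)(n+2\delta_v(x_0))}\in(0,1).
\]
Then Algorithm~\ref{alg:pp} satisfies $\delta_v(x_{k+1})\le q\,\delta_v(x_k)$ for
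all $k\ge0$. Furthermore:
\begin{enumerate}
\item \textbf{(Convergence)} $x_k\to x^*$ and $E_k\to Q(x^*)^{-1}$, and the
limiting ellipsoid $\E(x^*,Q(x^*)^{-1})$ is $\MaxIE(P)$.
\item \textbf{(Iteration bound)} For $\gamma\in(0,1)$, the ellipsoid $\E_{N+1}$
is $\gamma$-maximal, where
\[
  N:=\left\lceil
  \frac{\log^+\bigl(\delta_v(x_0)/\log(1/\gamma)\bigr)}{\log(1/q)}
  \right\rceil .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\delta_k:=\delta_v(x_k)$. By \eqref{eq:descent}, $0\le\delta_k\le\delta_0$.
Combining \eqref{eq:descent}, the bound $\psi(t)\ge\frac{n+1}2t$, and
\eqref{eq:key}, we get
\[
  \delta_k-\delta_{k+1}
  \ge\frac{n+1}{2}\,\tau(x_k)
  \ge\frac{(n+1)\,\delta_k}{n^2(n+1+2\delta_0)}
  \ge\frac{\delta_k}{(n+1)(n+2\delta_0)} .
\]
This is the asserted contraction. By \eqref{eq:descent} again,
$g(\E_{k+1})\le\delta_k\le q^k\delta_0$. The right side is at most
$\log(1/\gamma)$ for $k=N$, which proves part~2.

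For part~1, put $B_k:=E_k^{-1/2}$. The pairs $(x_k,B_k)$ lie in the compact set
$\{(z,B):B\succeq0,\ z+B\Ball\subseteq P\}$, and $\det B_k\to\Vol(\E^*)$ because
$g(\E_k)\to0$. So every cluster point describes an inscribed ellipsoid of maximum
volume. By uniqueness and Lemma~\ref{lem:descent}, that cluster point is
$(x^*,Q(x^*)^{1/2})$. Hence $x_k\to x^*$ and $E_k=B_k^{-2}\to Q(x^*)^{-1}$.
\end{proof}

On an exponential scale, the rate does not depend on the starting point either.

\begin{corollary}\label{cor:uniform}
The function $\Delta(x):=\exp\bigl(2\delta_v(x)/(n+1)\bigr)-1$ satisfies
\[
  \Delta(\K(x))\le\Bigl(1-\frac1{n^2}\Bigr)\Delta(x),\qquad x\in\inter(P).
\]
If $x_0+\rho\Ball\subseteq P\subseteq x_0+R\rho\Ball$ for some $\rho>0$, then
$\E_{k+1}$ is $\gamma$-maximal for every
$k\ge n^2\log^+\bigl(nR^2/\log(1/\gamma)\bigr)$.
\end{corollary}
\begin{proof}
By \eqref{eq:descent}, $1+\Delta(\K(x))\le(1-\tau(x))(1+\Delta(x))$. By the first
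inequality in \eqref{eq:key}, $\tau(x)(1+\Delta(x))\ge\Delta(x)/n^2$. Together
these prove the first claim. The two inclusions give $v(x_0)\le-n\log\rho$ and
$\Vol(\E^*)\le(R\rho)^n$. Thus $\delta_v(x_0)\le n\log R$ and
$\Delta(x_0)\le R^2$, and so
\[
  g(\E_{k+1})\le\delta_v(x_k)\le\frac{n+1}2\Delta(x_k)\le nR^2e^{-k/n^2}.\qedhere
\]
\end{proof}

\section{Inexact polarity process}\label{sec:inexact}
\begin{definition}\label{def:inexact}
The \emph{inexact polarity process with tolerance $\epsilon\ge0$} is
Algorithm~\ref{alg:pp} with $L_k$ taken to be any ellipsoid such that
$L_k\supseteq(P-x_k)^\circ$ and $\log\Vol(L_k)\le v(x_k)+\epsilon$.
\end{definition}

By Lemma~\ref{lem:polar}, $\E_{k+1}$ is still an ellipsoid contained in $P$, and
its volume is at least $1/\Vol(L_k)$. Hence
\begin{equation}\label{eq:inexact}
  g(\E_{k+1})\le\delta_v(x_k)+\epsilon .
\end{equation}
There is no need to compare $L_k$ with the exact MinCE, because moving to the
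center of any inscribed ellipsoid already makes enough progress.

\begin{lemma}\label{lem:center}
Let $\phi(t):=t/\bigl((n+1)(n+2t)\bigr)$ for $t\ge0$. If an ellipsoid
$\E\subseteq P$ has center $x$, then $\delta_v(x)+\phi(\delta_v(x))\le g(\E)$.
\end{lemma}
\begin{proof}
Affine maps preserve $g(\E)$, so we may assume \eqref{eq:normal}; that
normalization did not use the bound on $\tau(x)$. Write $\E=B\Ball$ with
$B\succ0$, and put $\delta:=\delta_v(x)$. Then $g(\E)-\delta=-\log\det B$. John's
contact points $c+u_i\in P^\circ$ satisfy $\|B(c+u_i)\|^2\le1$. Summing with the
weights $\lambda_i$ gives $\tr\bigl(B^2(I_n+ncc^\top)\bigr)\le n$, so
$(\det B)^2(1+n\tau(x))\le1$ by \eqref{eq:amgm}. Now \eqref{eq:key} and
$\log(1+t)\ge t/(1+t)$ yield
\[
  g(\E)-\delta
  \ge\frac12\log\Bigl(1+\frac{2\delta}{n(n+1+2\delta)}\Bigr)
  \ge\frac{\delta}{n(n+1+2\delta)+2\delta}=\phi(\delta).\qedhere
\]
\end{proof}

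\begin{theorem}\label{thm:inexact}
Let $x_0\in\inter(P)$ and $\gamma\in(0,1)$. Put
$\kappa:=(n+1)(n+2\delta_v(x_0)+2)$ and $q_0:=\kappa/(\kappa+1)$, and let
\[
  0\le\epsilon\le\frac{\min\{1,\tfrac12\log(1/\gamma)\}}{\kappa+1},
  \qquad
  N:=\left\lceil
  \frac{\log^+\bigl(2\delta_v(x_0)/\log(1/\gamma)\bigr)}{\log(1/q_0)}
  \right\rceil .
\]
Then the ellipsoid $\E_{N+1}$ of the inexact process with tolerance $\epsilon$ is
$\gamma$-maximal.
\end{theorem}
\begin{proof}
Write $\delta_k:=\delta_v(x_k)$. Lemma~\ref{lem:center} and \eqref{eq:inexact}
give $\delta_{k+1}+\phi(\delta_{k+1})\le\delta_k+\epsilon$. Since $\phi$ is
increasing and $\epsilon\le1/\kappa\le\phi(\delta_0+1)$, induction shows that
$\delta_k\le\delta_0+1$ for all $k$. Therefore
$\phi(\delta_{k+1})\ge\delta_{k+1}/\kappa$, and so
$\delta_{k+1}\le q_0(\delta_k+\epsilon)$. A second induction gives
$\delta_k\le q_0^k\delta_0+\kappa\epsilon$. By \eqref{eq:inexact},
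\[
  g(\E_{N+1})\le q_0^N\delta_0+(\kappa+1)\epsilon\le\log(1/\gamma).\qedhere
\]
\end{proof}

\begin{remark}
Definition~\ref{def:inexact} covers the lifted oracle of \cite[Section~4.1]{Sun}.
That oracle maximizes the log-determinant, up to an error $\epsilon$, over the
positive definite quadratic forms on $\R^{n+1}$ that are at most $1$ on
$(P-x)^\circ\times\{1\}$. Completing the square shows that these are exactly the
forms
\[
  (a,t)\mapsto\beta(a-tc)^\top Q(a-tc)+(1-\beta)t^2,
  \qquad 0<\beta<1,\quad \E(c,Q)\supseteq(P-x)^\circ .
\]
Their determinant is $\beta^n(1-\beta)\det Q$. Since $\beta$ and $(c,Q)$ vary
independently, the returned ellipsoid $\E(c,Q)$ has log-volume at most
$v(x)+\epsilon/2$.
\end{remark}

\section{Conclusion}\label{sec:concl}
The scalar $\tau(x)$ controls both the progress of a polarity step and the gap
that remains to be closed. The first fact comes from the formula for the polar of
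an ellipsoid, and the second from one weighted sum over John's contact points.
Together they prove the linear convergence theorem of \cite{Sun} with explicit
constants, and without any convexity, smoothness or continuity of the potential.
We have aimed for a short proof and do not claim that the factor $n^2$ in the
rate is optimal.

\end{document}
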